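\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{reduction}[theorem]{Reduction}
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bE}{\mathbb{E}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Characterizing Multi-pass Streaming\\ Maximization for All Independence Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

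\begin{abstract}
Data stream algorithms for finding a maximum weight independent set are known for particular classes of constraints, such as $k$-extendible systems and $k$-set systems. We give a single combinatorial parameter that governs the multi-pass complexity of this problem, and of its submodular version, for \emph{every} independence system. Let $\rho$ be the rank. Let $\kappa_\alpha$ be the logarithm of the smallest number of sets such that each input is contained in one of them whose optimum is at most $\alpha$ times its own. We show that the product of passes and space needed for $\alpha$-approximation lies between $\kappa_\alpha/\rho^2$ and $\kappa_\alpha$, up to polylogarithmic factors and a factor of $1+\eps$ in $\alpha$. The factor $\rho^2$ cannot be improved.

The proof extracts an approximate span operator from an arbitrary randomized algorithm. As a result, any $p$-pass, $s$-bit algorithm that merely estimates the optimum within $\alpha$ on randomly ordered streams yields two algorithms that find a solution in $\tilde O_\eps(ps\rho^2)$ space. One is deterministic, makes $O(\eps^{-1}\log n)$ passes in adversarial order, and has ratio $(1+\eps)\alpha$. The other makes a single pass in random order and has ratio $(1+\eps)(\alpha+1)$. Running time is not restricted.

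\medskip
\noindent\textbf{Keywords:} independence systems, streaming, greedy algorithms, derandomization, information complexity
\end{abstract}

\section{Introduction} \label{sec:introduction}

An independence system is a family of feasible sets that is closed under taking subsets. Choosing a feasible set of maximum weight includes matching, knapsack, interval scheduling and independent set in graphs as special cases. The classical sufficient condition for approximating this problem is due to Jenkyns~\cite{J76} and to Korte and Hausmann~\cite{KH78}, who showed that the greedy algorithm has ratio $k$ on every \emph{$k$-set system}.

Work in the data stream model has largely been organized around this condition. In one pass, Crouch and Stubbs~\cite{CS14} obtained the ratio $k^2(1+\eps)$ for $k$-set systems, and Feldman and Haba~\cite{FH19} obtained $O(k\log k)$ for the subclass of $k$-extendible systems. Haba et al.~\cite{HKFK20} treated submodular objectives. Recently, Buchbinder et al.~\cite{BFLS26} showed that $\Omega(k^2)$ is necessary for $k$-set systems if elements are stored explicitly, and that $k+1+\eps$ is possible in random order. Aggarwal~\cite{A26} then found the exact ratio for one random pass, and showed that several passes do not help to get below $k$.

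These results describe the worst member of a class, and the parameter $k$ may say little about a given constraint. Interval scheduling has unbounded $k$, yet its unweighted version is easy to approximate in a stream. Matchings have $k=2$, yet a few passes give the ratio $1+\eps$~\cite{A24}. This leaves a more basic question. \emph{Which constraints can be optimized in a stream, and by which algorithms?}

We answer this question for multi-pass algorithms, up to a polynomial in the solution size and logarithmic factors. Fix any independence system of rank $\rho$ over a ground set $\cN$ of size $n$, and a non-negative linear or submodular objective. The stream presents a set $A\subseteq\cN$, and $\opt(A)$ is the largest value of a feasible subset of $A$.

\begin{definition}
A family $\cC\subseteq 2^\cN$ is an \emph{$\alpha$-cover} if every $S\subseteq\cN$ is contained in some $C\in\cC$ with $\opt(C)\le\alpha\cdot\opt(S)$. We denote by $\kappa_\alpha$ the logarithm of the size of a smallest $\alpha$-cover.
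\end{definition}

For example, the flats of a matroid form a $1$-cover for the cardinality objective, and a weighted $k$-set system has $\kappa_k=O(\rho\log n)$. An \emph{$\alpha$-estimator} is a data stream algorithm that, with probability at least $2/3$, outputs a number between $\opt(A)/\alpha$ and $\opt(A)$. It does not have to find a solution, and it may use its memory in any way.

\begin{theorem} \label{thm:characterization}
The following hold for every independence system, every non-negative submodular objective, every $\alpha\ge1$ and every $\eps\in(0,1]$.
\begin{enumerate}
\item Every $\alpha$-estimator with $p$ passes and $s$ bits of memory, even for random order, satisfies
\[
 ps=\Omega\left(\frac{\eps^3\cdot\kappa_{(1+\eps)\alpha}}{\rho^2\log^4 n}\right).
\]
\item There is a deterministic $(1+\eps)\alpha$-approximation algorithm for adversarial order that uses $O(\eps^{-1}\log n)$ passes and $O(\eps^{-2}(\kappa_\alpha+1)\log^4 n)$ bits.
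\end{enumerate}
\end{theorem}

Consider in particular the ratios achievable with $\poly(\rho,\log n)$ space and passes. Theorem~\ref{thm:characterization} shows that, up to a factor of $1+\eps$, nothing is gained from randomization, from random order, from making more than $O(\eps^{-1}\log n)$ passes, or from being asked only for the value of the optimum. Our second theorem reduces the number of passes further.

\begin{theorem} \label{thm:simulation}
In the setting of Theorem~\ref{thm:characterization}, suppose there is an $\alpha$-estimator for random order with $p$ passes and $s$ bits, and let $D=ps\rho^2\log(2\rho)$. Then there are
\begin{enumerate}
\item for every integer $r\ge1$, a randomized $(1+\eps)\alpha$-approximation algorithm for adversarial order that makes $O(r/\eps)$ passes and stores $O(\eps^{-3}r^2n^{1/r}D)$ elements; and
\item a \emph{single-pass} $(1+\eps)(\alpha+1)$-approximation algorithm for random order that, given the length of the stream, stores $O(\eps^{-4}D\log^2n)$ elements.
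\end{enumerate}
\end{theorem}

The main step is Reduction~\ref{red:span}, which can be read as a converse to the analysis of the greedy algorithm. On a $k$-set system, the greedy algorithm assigns to each set $S$ a span, consisting of the elements whose addition would not change its output. The span has optimum at most $k\cdot\opt(S)$, and all but $\rho$ elements of $S$ are spanned by the others. We show that \emph{every} streaming algorithm, for any constraint, induces an operator with the same two properties. The ratio $k$ is replaced by essentially the ratio of the algorithm, and $\rho$ is replaced by $O(D/\eps)$.

The results have three limitations. First, they concern space and passes only, and our algorithms may be very slow. Second, the factor $\rho^2$ means that a semi-streaming algorithm (one using $\tilde O(\rho)$ space) need not remain semi-streaming. Third, they do not characterize a single pass in adversarial order. Appendix~\ref{app:limits} shows that the last two limitations are inherent to $\kappa_\alpha$. The factor $\rho^2$ in Theorem~\ref{thm:characterization} is optimal up to logarithms, and there are systems with $\kappa_1=O(\rho\log n)$ on which one adversarial pass with small memory cannot beat the trivial ratio $\rho$.

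\subsection{Additional Related Work}

The passage from structure to algorithms is well understood, and our algorithms adapt known schemes. Clarkson's reweighting algorithm~\cite{C95} applies to violator spaces~\cite{GMRS08}, of which our spans are an approximate relative, and it was used in streams by Assadi et al.~\cite{AKZ19}. Assadi~\cite{A24} and Quanrud~\cite{Q24} used reweighting to obtain $O(\eps^{-1}\log n)$-pass algorithms for matching and matroid intersection. Kumar et al.~\cite{KMVV15} and Barbosa et al.~\cite{BENW16} gave general sampling frameworks for algorithms that are \emph{assumed} to behave like the greedy algorithm when rejected elements are added or removed. What is new here is that a property of this kind can be derived from the mere existence of a small-space algorithm.

For $k$-set systems, the ratio in Part~2 of Theorem~\ref{thm:simulation} is the ratio $k+1$ of~\cite{BFLS26}, whose algorithm also learns a filter from a prefix of the stream. In the oracle model, some additive loss is necessary for these systems~\cite{A26}.

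The closest universality result that we know is that of Li et al.~\cite{LNW14}, who reduce turnstile algorithms to linear sketches. In two-party distributed learning, Kane et al.~\cite{KLMY19} characterized the efficiently solvable problems combinatorially, and Braverman et al.~\cite{BKMS21} designed protocols using small families of containers. Our reduction uses three tools developed for set disjointness: information complexity and Hellinger distance~\cite{BJKS04}, an inequality of Jayram~\cite{J09}, and the idea of Lovett and Zhang~\cite{LZ23} of separating random arrival times by recursive halving. We include proofs of the last two in the form that we need.

\section{Preliminaries and Notation} \label{sec:preliminaries}

Logarithms are to base $2$, and $S+u$ and $S-u$ stand for $S\cup\{u\}$ and $S\setminus\{u\}$. An \emph{independence system} is a pair $(\cN,\cI)$ in which $\cI\subseteq2^\cN$ is non-empty and closed under taking subsets. We assume $n=|\cN|\ge2$, and let $\rho\ge1$ be the largest size of a set in $\cI$. The system is a \emph{$k$-set system} if, within every subset of $\cN$, the sizes of any two maximal independent sets differ by a factor of at most $k$. The objective $f\colon2^\cN\to\mathbb R_{\ge0}$ is submodular, meaning that $f(S+u)-f(S)\ge f(S'+u)-f(S')$ for $S\subseteq S'$ and $u\notin S'$. It need not be monotone. We write
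\[
 \opt(A)=\max\{f(S): S\subseteq A,\ S\in\cI\},
\]
which is a monotone function of $A$. Submodularity is used only through the next lemma.

\begin{lemma} \label{lem:witness}
For every $A\subseteq\cN$ there are an independent set $O\subseteq A$ and weights $w\colon O\to\mathbb R_{\ge0}$ such that $\opt(A)=f(\varnothing)+w(O)$ and, for every $B\subseteq\cN$,
\[
 \opt(B)\ge f(\varnothing)+w(O\cap B)=\opt(A)-w(O\setminus B).
\]
\end{lemma}
\begin{proof}
Let $O=\{u_1,\dots,u_m\}$ be an optimal solution in $A$, and let $w(u_i)=f(\{u_1,\dots,u_i\})-f(\{u_1,\dots,u_{i-1}\})$. Submodularity and optimality give $w(u_i)\ge f(O)-f(O-u_i)\ge0$. The set $O\cap B$ is independent, and adding its elements in the same order shows that $f(O\cap B)\ge f(\varnothing)+w(O\cap B)$.
\end{proof}

We call $(O,w)$ a \emph{witness} for $A$. Note that $w(O)\le\opt(A)$.

\paragraph{The model.} The triple $(\cN,\cI,f)$ is known in advance, and the input is an unknown set $A\subseteq\cN$; this is the ``super ground set'' model of~\cite{FNSZ22}.\footnote{Weights that are not known in advance can be modeled by giving each element one parallel copy for every possible weight. See also the remark on oracles at the end of Section~\ref{sec:reduction}.} In each pass the elements of $A$ arrive one at a time, in the same order in all passes. The order is either adversarial or uniformly random. The state of an algorithm consists of $s\ge1$ bits. It is updated after each arrival, and at the end of each pass, by an arbitrary function of the state, the arriving element, the pass number and a random string $\omega$. The output is a function of the last state and $\omega$. An algorithm that needs to know $|A|$ or its position in the stream fits this model with one more pass and $O(\log n)$ more bits.

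An \emph{$\alpha$-approximation algorithm} outputs, for every $A$ and with probability at least $2/3$, an independent subset of $A$ of value at least $\opt(A)/\alpha$. For random order, the probability is also over the order. An $\alpha$-estimator for random order is the weakest of these notions, since any $\alpha$-approximation algorithm or $\alpha$-estimator for either order yields one.

\paragraph{Spans.} The following notion connects estimators to covers.

\begin{definition}
For $\beta,d\ge1$, a map $\sigma\colon2^\cN\to2^\cN$ is a \emph{$(\beta,d)$-span} if, for every $S\subseteq\cN$,
\begin{enumerate}
\item $S\subseteq\sigma(S)$ and $\opt(\sigma(S))\le\beta\cdot\opt(S)$, and
\item at most $d$ elements $u\in S$ satisfy $u\notin\sigma(S-u)$.
\end{enumerate}
\end{definition}

We do not require $\sigma$ to be monotone. As an example, consider a $k$-set system with a linear objective, and fix an order of $\cN$ by non-increasing weight. Let $G(S)$ be the output of the greedy algorithm on $S$. Let $\sigma(S)$ consist of $G(S)$ and of all elements that form a dependent set with the elements of $G(S)$ preceding them. Then $S\subseteq\sigma(S)$ and $G(\sigma(S))=G(S)$, and deleting an element of $S\setminus G(S)$ does not change $G(S)$. Hence $\sigma$ is a $(k,\rho)$-span. Since $\sigma(S)$ depends only on $G(S)$, we also get $\kappa_k\le\rho\log(n+1)$.

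\paragraph{Hellinger distance.} For distributions $P$ and $Q$ on a finite set, let
\[
 h^2(P,Q)=\tfrac12\big\|\sqrt P-\sqrt Q\big\|_2^2=1-\sum_x\sqrt{P(x)Q(x)}.
\]
We use three standard facts: $h$ is a metric, the total variation distance is at most $\sqrt2\,h(P,Q)$, and $\mathrm{KL}(P\|Q)\ge2h^2(P,Q)$. Suppose a bit $X$ takes each value with probability at least $\eta$. Suppose also that $\Pi$ has distribution $P$, and has distribution $P_b$ given $X=b$. The mutual information then satisfies
\begin{equation} \label{eq:information}
 I(X;\Pi)\ge\eta\sum_{b=0}^1\mathrm{KL}(P_b\|P)\ge2\eta\sum_{b=0}^1h^2(P_b,P)\ge\eta\cdot h^2(P_0,P_1).
\end{equation}

\paragraph{Paper Organization:} Section~\ref{sec:reduction} turns an estimator into a span. Section~\ref{sec:algorithms} derives algorithms and covers from spans, and a deterministic algorithm from a cover. In both sections we assume $\eps\le1/12$ and lose factors of $1+O(\eps)$ in the ratio; the theorems follow by dividing $\eps$ by an absolute constant. Appendix~\ref{app:general} extends Theorem~\ref{thm:characterization} to arbitrary objectives with no loss in the ratio, and Appendix~\ref{app:limits} contains the two examples mentioned above.

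\section{Reduction to Spans} \label{sec:reduction}

\begin{reduction} \label{red:span}
If there is an $\alpha$-estimator $ALG$ for random order with $p$ passes and $s$ bits, then there is an $(\alpha/(1-\eps),d)$-span with $d=O(\eps^{-1}ps\rho^2\log(2\rho))$.
\end{reduction}

The idea is to run $ALG$ on a slightly thinned copy of $S$, and to say that $S$ spans $u$ if $ALG$ barely notices when $u$ is added. Since $ALG$ has little memory, it notices only a few of the elements of any set, which is the second property of a span. For the first property, we show that if $ALG$ notices none of $\rho$ elements individually, then it does not notice all of them together. These elements therefore cannot increase the optimum by much.

We begin by cutting the stream into intervals. Let $y_1,\dots,y_\rho$ be independent uniform points in $[0,1)$, and let $L=\lceil\log(100\rho^2)\rceil$. Starting from $[0,1)$, repeatedly halve every interval that contains at least two of the points and has length greater than $2^{-L}$. Let $\cP$ be the resulting partition, let $J_i\in\cP$ be the interval containing $y_i$, and let $\mathbf J=(J_1,\dots,J_\rho)$.

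\begin{lemma} \label{lem:intervals}
The vector $\mathbf J$ determines $\cP$, and conditioned on $\mathbf J$ the point $y_1$ is uniform in $J_1$. Moreover, $\bE[1/|J_1|]\le2\rho L$, and $J_1,\dots,J_\rho$ are distinct with probability at least $199/200$.
\end{lemma}
\begin{proof}
The halved intervals are exactly the dyadic intervals that strictly contain some $J_i$, so $\mathbf J$ determines $\cP$. Moving each $y_i$ within $J_i$ changes no decision of the process. Thus the set of vectors $(y_1,\dots,y_\rho)$ leading to $\mathbf J$ is the box $J_1\times\dots\times J_\rho$, which proves the uniformity.

For $\ell\ge1$, the event $|J_1|=2^{-\ell}$ requires another point in the dyadic interval of length $2^{1-\ell}$ containing $y_1$. Hence
\[
 \bE[1/|J_1|]\le1+\sum_{\ell=1}^L2^\ell\cdot(\rho-1)2^{1-\ell}\le2\rho L.
\]
Two points share an interval of $\cP$ only if they share a dyadic interval of length $2^{-L}$. This happens for some pair with probability at most $\binom\rho22^{-L}\le1/200$.
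\end{proof}

Let $\eta=\eps/20$. Give every $u\in\cN$ a uniform time $\tau(u)\in[0,1)$ and a bit $X_u$ that equals $1$ with probability $1-\eta$. These variables, the points $y_i$ and the string $\omega$ are all independent. The \emph{thinned stream} of $S$ consists of the elements $u\in S$ with $X_u=1$, ordered by their times. We may also insert elements from outside $S$ at specified times. The \emph{transcript} of a run of $ALG$ is the list of its states at the right endpoints of the intervals of $\cP$, in all passes.

For a fixed value of $R=(y_1,\dots,y_\rho,\tau,\omega)$, only the bits $X_u$ remain random. Let $P_R(S)$ be the distribution of the transcript on the thinned stream of $S$. For $u\notin S$, let $P_R(S;u,t)$ be its distribution when $u$ is inserted at time $t$. We define
\[
 \Inf(u,S)=\bE_R\big[h^2\big(P_R(S),P_R(S;u,y_1)\big)\big]
 \quad\text{and}\quad
 \sigma(S)=S\cup\Big\{u\notin S:\Inf(u,S)\le\frac1{200\rho}\Big\}.
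\]
By symmetry, replacing $y_1$ with any $y_i$ does not change $\Inf(u,S)$. We first prove the second property of a span.

\begin{lemma} \label{lem:few}
For every $S\subseteq\cN$, at most $400\rho^2Lps/\eta$ elements $u\in S$ satisfy $u\notin\sigma(S-u)$.
\end{lemma}
\begin{proof}
It suffices to show that $\sum_{u\in S}\Inf(u,S-u)\le2\rho Lps/\eta$.

Fix $\mathbf J$, $\tau$ and $\omega$, and let $\Pi$ be the transcript on the thinned stream of $S$. For $u\in S$, let $\Delta_u$ be the squared Hellinger distance between the distributions of $\Pi$ given $X_u=0$ and given $X_u=1$. That is,
\[
 \Delta_u=h^2\big(P_R(S-u),P_R(S-u;u,\tau(u))\big).
\]
Let $S'=\{u\in S:\tau(u)\in J_1\}$. Let $X'$ be the vector of bits of $S'$, and $X''$ the vector of bits of $S\setminus S'$. Let $Y$ consist of the $p$ states at the right endpoint of $J_1$. Given $Y$ and $X''$, one can simulate $ALG$ on every interval other than $J_1$, so $\Pi$ is a function of $(Y,X'')$. By~\eqref{eq:information} and the independence of the bits,
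\begin{equation} \label{eq:budget}
 \eta\sum_{u\in S'}\Delta_u\le\sum_{u\in S'}I(X_u;\Pi)\le I(X';\Pi)\le I(X';Y,X'')=I(X';Y\mid X'')\le ps.
\end{equation}

Now condition on $\mathbf J$ only. For fixed $t$, the distributions $P_R(S-u)$ and $P_R(S-u;u,t)$ depend only on $\cP$, $\omega$ and the times of $S-u$. By Lemma~\ref{lem:intervals}, $y_1$ is distributed like $\tau(u)$ conditioned on $\tau(u)\in J_1$, which is an event of probability $|J_1|$. Therefore
\[
 \bE\big[h^2\big(P_R(S-u),P_R(S-u;u,y_1)\big)\bigm|\mathbf J\big]
 =\frac{\bE\big[\Delta_u\cdot\mathbf 1[u\in S']\bigm|\mathbf J\big]}{|J_1|}.
\]
Summing over $u\in S$, applying~\eqref{eq:budget} and averaging over $\mathbf J$ gives
\[
 \sum_{u\in S}\Inf(u,S-u)\le\frac{ps}{\eta}\cdot\bE[1/|J_1|]\le\frac{2\rho Lps}{\eta}.\qedhere
\]
\end{proof}

To insert several elements at once, we use the following inequality.

\begin{lemma}[Jayram~\cite{J09}] \label{lem:jayram}
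Let $\{P_K\}_{K\subseteq[m]}$ be distributions such that $h^2(P_K,P_{K'})=h^2(P_\varnothing,P_{K\cup K'})$ for all disjoint $K,K'$. Then $h^2(P_\varnothing,P_{[m]})\le4\sum_{i=1}^mh^2(P_\varnothing,P_{\{i\}})$.
\end{lemma}
\begin{proof}
By adding indices that do not affect the distributions, we may assume that $m$ is a power of $2$. Define the cost of a partition $K_1,\dots,K_t$ of $[m]$ as $\sum_ah^2(P_\varnothing,P_{K_a})$. The vectors $x_a=\sqrt{P_{K_a}}-\sqrt{P_\varnothing}$ satisfy
\[
 \sum_{a<b}\|x_a-x_b\|^2=t\sum_a\|x_a\|^2-\Big\|\sum_ax_a\Big\|^2\le t\sum_a\|x_a\|^2.
\]
For even $t$, a uniformly random perfect matching of the parts contains each pair with probability $1/(t-1)$. By assumption, the merged part $K_a\cup K_b$ has cost $\frac12\|x_a-x_b\|^2$. Hence the parts can be merged in pairs while multiplying the cost by at most $t/(t-1)$. Going from the singletons to a single part multiplies the cost by at most
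$2\prod_{\ell\ge2}(1-2^{-\ell})^{-1}\le2\big(1-\sum_{\ell\ge2}2^{-\ell}\big)^{-1}=4$.
\end{proof}

The next lemma gives the first property of a span. Together with Lemma~\ref{lem:few}, it proves Reduction~\ref{red:span}.

\begin{lemma} \label{lem:value}
For every $S\subseteq\cN$, $(1-\eps)\cdot\opt(\sigma(S))\le\alpha\cdot\opt(S)$.
\end{lemma}
\begin{proof}
Let $(O,w)$ be a witness for $\sigma(S)$, and write $O\setminus S=\{u_1,\dots,u_m\}$, where $m\le\rho$. Let $v_0$ be the output of $ALG$ on the thinned stream of $S$. Let $v_1$ be its output when every $u_i$ is also inserted at time $y_i$. We first show that $v_0$ and $v_1$ have similar distributions.

Fix a value of $R$ for which $J_1,\dots,J_\rho$ are distinct. For $K\subseteq[m]$, let $P_K$ be the distribution of the transcript when only the elements $u_i$ with $i\in K$ are inserted. The transcript equals a given list $\pi$ if and only if the following holds for every interval $J\in\cP$: in each pass, the elements arriving in $J$ take $ALG$ from the state that $\pi$ prescribes before $J$ to the state that it prescribes after $J$. For different intervals these events depend on disjoint sets of bits, so they are independent. The event for $J_i$, $i\le m$, depends on $K$ only through whether $i\in K$, and the other events do not depend on $K$. Thus, for suitable functions $a_0,\dots,a_m$,
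\[
 P_K(\pi)=a_0(\pi)\prod_{i=1}^ma_i(\pi,\mathbf 1[i\in K]).
\]
It follows that $P_K(\pi)P_{K'}(\pi)=P_\varnothing(\pi)P_{K\cup K'}(\pi)$ for disjoint $K$ and $K'$, so Lemma~\ref{lem:jayram} applies. The total variation distance between $P_\varnothing$ and $P_{[m]}$ is therefore at most $\big(8\sum_ih^2(P_\varnothing,P_{\{i\}})\big)^{1/2}$. Given $R$, the output is a function of the transcript. Averaging over $R$, and using Lemma~\ref{lem:intervals} and Jensen's inequality, we get
\begin{equation} \label{eq:close}
 \Pr[v_0\le\opt(S)]-\Pr[v_1\le\opt(S)]
 \le\frac1{200}+\Big(8\sum_{i=1}^m\Inf(u_i,S)\Big)^{1/2}
 \le\frac1{200}+\frac15<\frac14.
\end{equation}

We now use the correctness of $ALG$. Conditioned on the bits $X_u$, each of the two streams is a fixed set whose elements have independent uniform times. It is therefore uniformly ordered, and the guarantee of $ALG$ applies. The first set is contained in $S$, so $\Pr[v_0\le\opt(S)]\ge2/3$.

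The elements of $O$ missing from the second set have expected weight at most $\eta\cdot w(O)$. By Markov's inequality, their weight is at most $\eps\cdot w(O)$ with probability at least $19/20$. In that case the second set has optimum at least $(1-\eps)\opt(\sigma(S))$, by Lemma~\ref{lem:witness}. If the present lemma were false, this optimum would exceed $\alpha\cdot\opt(S)$, and so $\Pr[v_1\le\opt(S)]\le1/3+1/20$. The left side of~\eqref{eq:close} would then be at least $17/60>1/4$, a contradiction.
\end{proof}

We remark that whether $u\in\sigma(S)$ is determined by the runs of $ALG$ on subsets of $S+u$, and that $\rho$ may be replaced by any known upper bound on the rank. Hence Theorem~\ref{thm:simulation} does not need the system to be known in advance. If $ALG$ accesses the constraint and the objective by oracle queries on elements that have arrived, then Algorithms~\ref{alg:multi} and~\ref{alg:single} below query only sets of elements that they currently hold.

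\section{Algorithms} \label{sec:algorithms}

In this section we prove three propositions.

\begin{proposition} \label{prop:multi}
Given a $(\beta,d)$-span and an integer $r\ge1$, there is a $\beta/(1-\eps)$-approximation algorithm for adversarial order that makes $\lceil r/\eps\rceil$ passes and stores $O(\eps^{-2}r^2n^{1/r}d)$ elements. Moreover, $\kappa_{\beta/(1-\eps)}=O(\eps^{-2}d\log^3n)$.
\end{proposition}

\begin{proposition} \label{prop:single}
Given a $(\beta,d)$-span and the length of the stream, there is a single-pass $(1+O(\eps))(\beta+1)$-approximation algorithm for random order that stores $O(\eps^{-3}d\log^2n)$ elements.
\end{proposition}

\begin{proposition} \label{prop:deterministic}
There is a deterministic $\alpha/(1-\eps)$-approximation algorithm for adversarial order that uses $\lceil2\eps^{-1}\log n\rceil$ passes and $O(\eps^{-2}(\kappa_\alpha+1)\log^4n)$ bits.
\end{proposition}

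Combined with Reduction~\ref{red:span}, the first two propositions give Theorem~\ref{thm:simulation} and Part~1 of Theorem~\ref{thm:characterization}. The third gives Part~2 of Theorem~\ref{thm:characterization}.

Each of the algorithms builds a short sequence of sets, and aims to have every element in most of them. For $C_1,\dots,C_T\subseteq\cN$, let $M(C_1,\dots,C_T)$ be the set of elements of $\cN$ that are missing from at most $\eps T$ of these sets.

\begin{lemma} \label{lem:majority}
$\max_j\opt(C_j)\ge(1-\eps)\cdot\opt(M(C_1,\dots,C_T))$.
\end{lemma}
\begin{proof}
Let $(O,w)$ be a witness for $M(C_1,\dots,C_T)$. Since $\sum_jw(O\setminus C_j)\le\eps T\cdot w(O)$, some $j$ has $w(O\setminus C_j)\le\eps\cdot w(O)$. Now apply Lemma~\ref{lem:witness}.
\end{proof}

We also need a version of the sampling lemma of G\"artner and Welzl~\cite{GW01}.

\begin{lemma} \label{lem:sampling}
Let $\sigma$ be a $(\beta,d)$-span, and let $Z\subseteq B$ contain each $u\in B$ independently with probability $q(u)$. Then $\bE\big[\sum_{u\in B\setminus\sigma(Z)}q(u)\big]\le d$.
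\end{lemma}
\begin{proof}
If $u\notin\sigma(Z)$ then $u\notin Z$, and so $u\notin\sigma(Z-u)$. The last event is independent of whether $u\in Z$. Hence
\[
 \sum_{u\in B}q(u)\Pr[u\notin\sigma(Z)]\le\sum_{u\in B}\Pr[u\in Z\text{ and }u\notin\sigma(Z-u)]\le d.\qedhere
\]
\end{proof}

\subsection{Few Passes in Adversarial Order}

Algorithm~\ref{alg:multi} follows Clarkson's scheme~\cite{C95}. It draws a sample $Z_j$ in pass $j$, and raises the sampling probability of the elements that $Z_j$ does not span. Here and in the next subsection, $m_j(u)=|\{i<j:u\notin\sigma(Z_i)\}|$. This number is computed from the stored samples when $u$ arrives.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textbf{Sample and Reweight}} \label{alg:multi}
Let $T\gets\lceil r/\eps\rceil$ and $b\gets n^{1/r}$.\;
\For{$j=1$ \KwTo $T$}{
 Make a pass, adding each $u$ to $Z_j$ independently with probability $q_j(u)=b^{m_j(u)-r}$.\;
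}
\Return{the best independent subset of $Z_1\cup\dots\cup Z_T$}.
\end{algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:multi}]
If $u\in A$ has $m_j(u)=r$, then $u\in Z_j\subseteq\sigma(Z_j)$, and so $m_{j+1}(u)=r$. Thus $m_j(u)\le r\le\eps T$ for all $j\le T+1$. In particular $q_j(u)\le1$, and $A$ is contained in $M=M(\sigma(Z_1),\dots,\sigma(Z_T))$.

We first bound the space. Let $Q_j=\sum_{u\in A}q_j(u)$, so that $Q_1=|A|/n\le1$. Applying Lemma~\ref{lem:sampling} conditioned on $Z_1,\dots,Z_{j-1}$ gives $\bE[Q_{j+1}]\le\bE[Q_j]+(b-1)d$. Hence
\[
 \bE\Big[\sum_{j=1}^T|Z_j|\Big]=\sum_{j=1}^T\bE[Q_j]\le T(1+Tbd)\le2T^2bd.
\]
We abort if more than $6T^2bd$ elements are stored, which happens with probability at most $1/3$. In every run that is not aborted, Lemma~\ref{lem:majority} gives
\begin{equation} \label{eq:chain}
 \opt(A)\le\opt(M)\le\frac{\max_j\opt(\sigma(Z_j))}{1-\eps}\le\frac{\beta\cdot\max_j\opt(Z_j)}{1-\eps}\le\frac{\beta\cdot\opt(A)}{1-\eps}.
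\end{equation}
The output has value at least $\max_j\opt(Z_j)$, which proves the approximation ratio.

To construct a cover, take $r=\lceil\log n\rceil$, so that $b\le2$. Let $\cC$ contain the set $M(\sigma(Z_1),\dots,\sigma(Z_T))$ for every sequence of subsets $Z_1,\dots,Z_T$ of $\cN$ with total size at most $4T^2d$. For every $A$, some run of the algorithm produces such a sequence. By~\eqref{eq:chain}, $\cC$ is a $\beta/(1-\eps)$-cover. Each sequence can be written as a string of length at most $4T^2d+T$ over $\cN$ and a separator symbol. Therefore $\log|\cC|=O(T^2d\log n)=O(\eps^{-2}d\log^3n)$.
\end{proof}

\subsection{One Pass in Random Order}

In random order, a short segment of the stream can take the place of a pass, much as in boosting by filtering~\cite{F95}. Algorithm~\ref{alg:single} draws all its samples from a short prefix. It then stores the later elements that many of the samples fail to span.

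\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textbf{Sample and Filter}} \label{alg:single}
Let $r\gets\lceil\log n\rceil$, $T\gets\lceil r/\eps\rceil$ and $\gamma\gets\eps/T$.\;
\For{$j=1$ \KwTo $T$}{
 Draw $\ell_j\sim\mathrm{Bin}(n_j,\gamma)$, where $n_j$ is the number of unread elements.\;
 Read $\ell_j$ elements, adding each $u$ to $Z_j$ independently with probability $q_j(u)=\min\{1,2^{m_j(u)-r}\}$.\;
}
Read the rest of the stream, and store in $H$ every $u$ with $m_{T+1}(u)\ge r$.\;
\Return{the best independent subset of $H\cup Z_1\cup\dots\cup Z_T$}.
\end{algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
Let $A_j$ be the set of elements unread after $j-1$ iterations, and let $Q_j=\sum_{u\in A_j}q_j(u)$, where $q_{T+1}$ is given by the same formula as the other $q_j$. Conditioned on the first $j-1$ iterations, the order of $A_j$ is uniform. Since $\ell_j$ is binomial, $Z_j$ then contains each $u\in A_j$ independently with probability $\gamma q_j(u)$.

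We have $Q_1\le1$ and $Q_{j+1}\le Q_j+\sum_{u\in A_j\setminus\sigma(Z_j)}q_j(u)$. By Lemma~\ref{lem:sampling}, $\bE[Q_j]\le1+Td/\gamma$ for all $j\le T+1$. Since $|H|\le Q_{T+1}$, the expected number of stored elements is at most
\[
 \sum_{j=1}^T\gamma\,\bE[Q_j]+\bE[Q_{T+1}]\le(1+\eps)(1+Td/\gamma)\le4T^2d/\eps.
\]
We abort if this bound is exceeded by a factor of more than $6$, which happens with probability at most $1/6$.

For the approximation ratio, consider the algorithm without aborting, and let $(O,w)$ be a witness for $A$. Each element is read inside the loop with probability at most $\gamma T=\eps$. Thus, with probability at least $5/6$, we have $w(O\setminus A_{T+1})\le6\eps\cdot w(O)$. Every element of $A_{T+1}$ belongs to $H$ or to $M=M(\sigma(Z_1),\dots,\sigma(Z_T))$. In the last event, Lemma~\ref{lem:witness} and $f(\varnothing)\ge0$ therefore give
\[
 \opt(H)+\opt(M)\ge f(\varnothing)+w(O\cap A_{T+1})\ge(1-6\eps)\cdot\opt(A).
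\]
The value of the output is at least $\opt(H)$. By Lemma~\ref{lem:majority}, it is also at least $(1-\eps)\opt(M)/\beta$. Hence, with probability at least $2/3$, the algorithm does not abort and achieves the ratio $(1+\beta/(1-\eps))/(1-6\eps)$.
\end{proof}

\subsection{A Deterministic Algorithm}

Fix an $\alpha$-cover $\cC$ with $\log|\cC|=\kappa_\alpha$. Since $\cC$ is small, random samples can be replaced by deterministic ones. The next lemma is the standard merge-and-reduce construction (see, e.g.,~\cite{BCEG07}).

\begin{lemma} \label{lem:net}
Let $\delta\in(0,1)$, and suppose each $u\in A$ arrives with a positive integer weight $\mu(u)$, where $\mu(A)\le2n^2$. In one pass and $O(\delta^{-2}(\kappa_\alpha+1)\log^4n)$ bits, one can deterministically find $Z\subseteq A$ such that $\mu(A\setminus C)\le\delta\cdot\mu(A)$ for every $C\in\cC$ containing $Z$.
\end{lemma}
\begin{proof}
Let $\Lambda=\lfloor\log(2n^2)\rfloor+1$, $\lambda=\ln(4|\cC|)$ and $B=\lceil\Lambda^2\lambda/(2\delta^2)\rceil$. Every list of $2B$ elements has a sublist of $B$ elements with the following property. For each $C\in\cC$, the number of elements of the list outside $C$ differs from twice the corresponding number for the sublist by at most $\sqrt{2B\lambda}$. Indeed, pair up the list and keep a random member of each pair. By Hoeffding's inequality, the property fails for a given $C$ with probability at most $2e^{-\lambda}=1/(2|\cC|)$.

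Keep buffers numbered $0,1,\dots$, where an item in buffer $\ell$ has weight $2^\ell$. When $u$ arrives, insert $\mu(u)$ copies of it into buffer $0$, one at a time. Whenever a buffer reaches $2B$ items, move a sublist as above to the next buffer and discard the rest. This preserves the total weight, so at most $\Lambda$ buffers are used. They take $O(\Lambda B\log n)$ bits.

Buffer $\ell$ is emptied at most $\mu(A)/(2B\cdot2^\ell)$ times. Each time, the stored weight outside $C$ changes by at most $2^\ell\sqrt{2B\lambda}$. At the end, this weight therefore differs from $\mu(A\setminus C)$ by at most $\Lambda\mu(A)\sqrt{\lambda/(2B)}\le\delta\mu(A)$. Let $Z$ be the set of stored elements. If $Z\subseteq C$, then the stored weight outside $C$ is zero, and the lemma follows.
\end{proof}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textbf{Cover and Reweight}} \label{alg:deterministic}
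Let $T\gets\lceil2\eps^{-1}\log n\rceil$ and $\delta\gets\eps/3$.\;
\For{$j=1$ \KwTo $T$}{
 In one pass, compute $Z_j$ by Lemma~\ref{lem:net} with the weights $\mu_j(u)=2^{|\{i<j\,:\,u\notin C_i\}|}$.\;
 Store the index of a set $C_j\in\cC$ with $Z_j\subseteq C_j$ and $\opt(C_j)\le\alpha\cdot\opt(Z_j)$.\;
 Keep the best independent subset of $Z_j$ if it is the best so far, and discard $Z_j$.\;
}
\Return{the solution kept}.
\end{algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:deterministic}]
Consider Algorithm~\ref{alg:deterministic}. Whenever Lemma~\ref{lem:net} applies in iteration $j$, we have $\mu_{j+1}(A)=\mu_j(A)+\mu_j(A\setminus C_j)\le(1+\delta)\mu_j(A)$. By induction, for every $j\le T+1$,
\[
 \mu_j(A)\le ne^{\delta T}\le2^{\eps T/2}\cdot2^{\eps T/2}=2^{\eps T}\le2n^2,
\]
and so the lemma applies in every iteration. Its space bound dominates the $O(T(\kappa_\alpha+1))$ bits used for the indices and the space used for the solution.

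Since $\mu_{T+1}(u)\le2^{\eps T}$ for every $u\in A$, we have $A\subseteq M(C_1,\dots,C_T)$. By Lemma~\ref{lem:majority}, some $j$ satisfies $\alpha\cdot\opt(Z_j)\ge\opt(C_j)\ge(1-\eps)\opt(A)$.
\end{proof}

\section{Conclusion}

We have shown that a constraint can be approximately optimized with small space and few passes exactly when it has a small cover, up to factors polynomial in the rank and in $\log n$. Whenever this is possible, sampling and reweighting achieve it. Lower bounds for randomized, multi-pass and random-order algorithms can therefore be proved by counting, and this method is complete up to the same factors.

Two questions stand out. The first is whether some other parameter characterizes a single pass in adversarial order. The second concerns running time. Our span is defined by distances between distributions of transcripts, and we do not know whether a polynomial time algorithm with many passes always yields a polynomial time algorithm with logarithmically many passes.

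\begin{thebibliography}{99}
\small
\bibitem{A26} V.~Aggarwal. Submodular maximization over $p$-systems in one random pass. arXiv:2612.12415, 2026.
\bibitem{AMS99} N.~Alon, Y.~Matias, and M.~Szegedy. The space complexity of approximating the frequency moments. \emph{J. Comput. Syst. Sci.}, 58(1), 1999.
\bibitem{A24} S.~Assadi. A simple $(1-\eps)$-approximation semi-streaming algorithm for maximum (weighted) matching. In \emph{SOSA}, 2024.
\bibitem{AKZ19} S.~Assadi, N.~Karpov, and Q.~Zhang. Distributed and streaming linear programming in low dimensions. In \emph{PODS}, 2019.
\bibitem{BCEG07} A.~Bagchi, A.~Chaudhary, D.~Eppstein, and M.~T. Goodrich. Deterministic sampling and range counting in geometric data streams. \emph{ACM Trans. Algorithms}, 3(2), 2007.
\bibitem{BJKS04} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.}, 68(4), 2004.
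\bibitem{BENW16} R.~da~Ponte Barbosa, A.~Ene, H.~L. Nguyen, and J.~Ward. A new framework for distributed submodular maximization. In \emph{FOCS}, 2016.
\bibitem{BKMS21} M.~Braverman, G.~Kol, S.~Moran, and R.~R. Saxena. Near optimal distributed learning of halfspaces for two parties. In \emph{COLT}, 2021.
\bibitem{BFLS26} N.~Buchbinder, M.~Feldman, S.~Liu, and S.~Sarkar. Semi-streaming algorithms for submodular maximization under random arrival order. arXiv:2605.14296, 2026.
\bibitem{C95} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42(2), 1995.
\bibitem{CDK19} G.~Cormode, J.~Dark, and C.~Konrad. Independent sets in vertex-arrival streams. In \emph{ICALP}, 2019.
\bibitem{CS14} M.~Crouch and D.~M. Stubbs. Improved streaming algorithms for weighted matching, via unweighted matching. In \emph{APPROX}, 2014.
\bibitem{FH19} M.~Feldman and R.~Haba. Almost optimal semi-streaming maximization for $k$-extendible systems. arXiv:1906.04449, 2019.
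\bibitem{FNSZ20} M.~Feldman, A.~Norouzi-Fard, O.~Svensson, and R.~Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. In \emph{STOC}, 2020.
\bibitem{FNSZ22} M.~Feldman, A.~Norouzi-Fard, O.~Svensson, and R.~Zenklusen. Submodular maximization subject to matroid intersection on the fly. arXiv:2204.05154, 2022.
\bibitem{F95} Y.~Freund. Boosting a weak learning algorithm by majority. \emph{Inf. Comput.}, 121(2), 1995.
\bibitem{GMRS08} B.~G\"artner, J.~Matou\v{s}ek, L.~R\"ust, and P.~\v{S}kovro\v{n}. Violator spaces: structure and algorithms. \emph{Discrete Appl. Math.}, 156(11), 2008.
\bibitem{GW01} B.~G\"artner and E.~Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.}, 25(4), 2001.
\bibitem{HKFK20} R.~Haba, E.~Kazemi, M.~Feldman, and A.~Karbasi. Streaming submodular maximization under a $k$-set system constraint. In \emph{ICML}, 2020.
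\bibitem{J09} T.~S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. In \emph{RANDOM}, 2009.
\bibitem{J76} T.~A. Jenkyns. The efficacy of the ``greedy'' algorithm. In \emph{Southeastern Conference on Combinatorics, Graph Theory and Computing}, 1976.
\bibitem{KLMY19} D.~Kane, R.~Livni, S.~Moran, and A.~Yehudayoff. On communication complexity of classification problems. In \emph{COLT}, 2019.
\bibitem{KH78} B.~Korte and D.~Hausmann. An analysis of the greedy heuristic for independence systems. \emph{Ann. Discrete Math.}, 2, 1978.
\bibitem{KMVV15} R.~Kumar, B.~Moseley, S.~Vassilvitskii, and A.~Vattani. Fast greedy algorithms in MapReduce and streaming. \emph{ACM Trans. Parallel Comput.}, 2(3), 2015.
\bibitem{LNW14} Y.~Li, H.~L. Nguyen, and D.~P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In \emph{STOC}, 2014.
\bibitem{LZ23} S.~Lovett and J.~Zhang. Streaming lower bounds and asymmetric set-disjointness. In \emph{FOCS}, 2023.
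\bibitem{Q24} K.~Quanrud. Adaptive sparsification for matroid intersection. In \emph{ICALP}, 2024.
\end{thebibliography}

\appendix

\section{Characterization for General Objectives} \label{app:general}

At the cost of further factors of $\rho$, we can drop both the submodularity assumption and the loss in the approximation ratio. In particular, the next proposition covers exact optimization.

\begin{proposition} \label{prop:general}
Let $f\colon2^\cN\to\mathbb R_{\ge0}$ be arbitrary and let $\alpha\ge1$. Every $\alpha$-estimator for random order with $p$ passes and $s$ bits satisfies $\kappa_\alpha=O(ps\rho^5\log(2\rho)\log^3n)$. Conversely, there is a deterministic $\alpha$-approximation algorithm for adversarial order with $O(\rho\log n)$ passes and $O(\rho^2(\kappa_\alpha+1)\log^4n)$ bits.
\end{proposition}
\begin{proof}
Set $\eps=1/(12\rho)$. The proofs of Reduction~\ref{red:span} and Propositions~\ref{prop:multi} and~\ref{prop:deterministic} use submodularity, and lose a factor of $1-\eps$, only in Lemmas~\ref{lem:value} and~\ref{lem:majority}. In both lemmas, replace the witness by an optimal solution $O$. In Lemma~\ref{lem:value}, the second stream contains all of $O$ with probability at least $1-\rho\eta\ge19/20$. In Lemma~\ref{lem:majority}, at most $\rho\eps T<T$ of the sets $C_j$ miss an element of $O$, so one of them contains $O$. Both lemmas thus hold without the factor $1-\eps$, and the bounds follow by substituting $\eps$.
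\end{proof}

This applies to every monotone property with small witnesses. Subgraph detection is one example.

\begin{corollary}
Fix a graph $F$ with at least one edge, and let $\nu$ be the number of edge-maximal $F$-free graphs on the vertex set $[N]$, where $N\ge|V(F)|$. Deciding whether a stream of edges on $[N]$ contains a copy of $F$ requires $ps=\Omega(\log\nu/\log^3N)$, even with randomization and random order. It can be done deterministically in adversarial order with $O(\log N)$ passes and $O((1+\log\nu)\log^4N)$ bits.
\end{corollary}
\begin{proof}
Let $\cN$ be the set of all vertex pairs, and let $\cI$ contain the sets of at most $|E(F)|$ pairs. Let $f(S)$ be $1$ if $S$ contains a copy of $F$, and $0$ otherwise. Every $1$-cover includes all the maximal $F$-free graphs, and these graphs together with $\cN$ form a $1$-cover. Hence $\log\nu\le\kappa_1\le\log(\nu+1)$, and Proposition~\ref{prop:general} applies with constant $\rho$.
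\end{proof}

\section{Limits of the Characterization} \label{app:limits}

Both examples in this section use the objective $f(S)=|S|$. The first is the classical gap problem for the largest frequency, written as an independence system. With $\alpha=\rho/2$ and $\eps=1/2$, it shows that the factor $\rho^2$ in Theorem~\ref{thm:characterization} is optimal up to logarithms. With $m=\rho^3$, it also shows that a derandomization cannot preserve semi-streaming space with polylogarithmically many passes.

\begin{proposition}
Let $\rho\ge4$ and let $m$ be a positive multiple of $\rho^2$. There is a system of rank $\rho$ on $n=m\rho$ elements with $\kappa_{3\rho/4}=\Omega(m)$ that has a single-pass $(\rho/2)$-estimator for adversarial order using $O(m\rho^{-2}\log^2n)$ bits. Every deterministic $(\rho/2)$-estimator for adversarial order on this system has $ps\ge m/\rho$.
\end{proposition}
\begin{proof}
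Let $\cN=[m]\times[\rho]$, and call a set independent if it lies within one of the $m$ rows. There are $\rho^m$ \emph{transversals}, that is, sets with exactly one element in each row, and each has optimum $1$. A set with optimum at most $3\rho/4$ contains at most $(3\rho/4)^m$ of them. Hence $\kappa_{3\rho/4}\ge m\log(4/3)$.

For the estimator, split the rows into groups of $\rho^2$, and let $c_i$ be the number of input elements in row $i$. In each group, count $F_1=\sum_ic_i$ exactly, and estimate $F_2=\sum_ic_i^2$ within a factor of $1\pm0.04$ with failure probability $1/(3m)$. This takes $O(\log^2n)$ bits per group~\cite{AMS99}. Output $0$ if the stream is empty. Otherwise output $2$ if some estimate exceeds $1.05F_1$, and $1$ if none does.

Suppose all the estimates are accurate. If $\opt(A)=1$, then $F_2=F_1$ in every group, and the output is $1$. If $2\le\opt(A)\le\rho/2$, both outputs are valid. If $\opt(A)>\rho/2$, then some group has $F_2-F_1=\sum_ic_i(c_i-1)\ge\rho^2/8$. Since $c\le1+c(c-1)/2$ for integers $c$, this group satisfies $F_1\le\rho^2+(F_2-F_1)/2\le8.5(F_2-F_1)$. Thus $F_2\ge1.1F_1$, and the output is $2$, which is valid.

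Finally, feed a deterministic estimator column by column, and record its states after each column in each pass. If several inputs have the same record, then so does any input that takes each column from one of them. Consider the transversals with a given record, whose common output is at most $1$. In each row they use at most $\rho/2$ different columns, since otherwise an input with optimum greater than $\rho/2$ would have this record as well. There are therefore at most $(\rho/2)^m$ such transversals, which gives $2^{\rho ps}\ge2^m$.
\end{proof}

The second example uses the problem $\mathrm{CHAIN}_t(m)$ of Cormode et al.~\cite{CDK19}. For each $1\le i<t$, player $i$ holds a string $x^i\in\{0,1\}^m$, and player $i+1$ holds an index $a_i\in[m]$. It is promised that all the bits $x^i_{a_i}$ are equal. Each player in turn sends one message to the next, and the last player must output the common bit. Every protocol that succeeds with probability at least $2/3$ has a message of at least $m/(36t^2)$ bits~\cite[Theorem~3.3]{FNSZ20}. The hard inputs below are essentially those of~\cite[Section~3]{FNSZ22}, embedded in one fixed system that has a small cover.

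\begin{proposition}
For all $m,\rho\ge2$ there is a system of rank $\rho$ on $n\le2m^\rho$ elements with $\kappa_1=O(\rho\log n)$ for which the following holds. Every single-pass $\alpha$-estimator for adversarial order with $\alpha<\rho$ uses at least $m/(36(\rho+1)^2)-\lceil\log(n+1)\rceil$ bits.
\end{proposition}
\begin{proof}
Let $\cN$ be the set of non-root nodes of the complete $m$-ary tree of depth $\rho$. We regard every node as an ancestor of itself. Two nodes \emph{conflict} if neither is an ancestor of the other, but the parent of one is an ancestor of the other. A set is independent if it has at most $\rho$ nodes and no conflicts. The non-root nodes of a path from the root to a leaf are independent, so the rank is $\rho$.

We first construct a $1$-cover. Given $S\subseteq\cN$, let $K$ be the subtree formed by the proper ancestors of the nodes of $S$. Every leaf of $K$ has a child in $S$, and children of distinct leaves of $K$ do not conflict. Thus, if $K$ has at least $\rho$ leaves, then $\opt(S)=\rho$, and we cover $S$ by $\cN$.

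Otherwise $K$ has at most $\rho^2$ nodes. Let $C$ consist of $S$ and of all nodes outside $K$ that have a sibling in $S\setminus K$. Every node of $C$ has its parent in $K$. Consequently, two siblings in $C\setminus K$ conflict with each other and with the same other nodes of $C$. In an independent subset of $C$ we may therefore replace each node of $C\setminus S$ by a sibling in $S\setminus K$, which shows that $\opt(C)=\opt(S)$. The set $C$ is determined by the leaves of $K$ and by two bits for each node of $K$: whether it is in $S$, and whether it has a child in $S\setminus K$. Since $\rho\le\log n$, we get $\kappa_1=O(\rho\log n+\rho^2)=O(\rho\log n)$.

Now consider an instance of $\mathrm{CHAIN}_{\rho+1}(m)$. Let $z_0$ be the root, and let $z_i$ be child number $a_i$ of $z_{i-1}$. Player $i\le\rho$ feeds the estimator child number $c$ of $z_{i-1}$ for every $c$ with $x^i_c=1$. The player then sends the state of the estimator and the node $z_{i-1}$, from which the next player computes $z_i$. If the common bit is $1$, the input contains $z_1,\dots,z_\rho$ and has optimum $\rho$. If it is $0$, every input node lies off the path $z_0,\dots,z_\rho$ and has its parent on it. Any two such nodes conflict, so the optimum is at most $1$. An $\alpha$-estimator with $\alpha<\rho$ distinguishes the two cases, and the messages have $s+\lceil\log(n+1)\rceil$ bits.
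\end{proof}

\end{document}
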